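# Is One Policy Enough to Learn a Representation for All Rewards?

Claude

*Autonomous unpublished manuscript*

## Abstract

Forward-backward (FB) representation learning aims to serve every reward with one representation, but its guarantees assume an accurate model of the very policies being learned. The one-step variant of FB models only the behavioral policy. We determine what such a model certifies about all other policies.

Suppose a rank-$d$ model of the uniform policy's successor measure has Bellman residual $\varepsilon$ in the $L^2$ operator norm of the data. We construct a randomized linear task embedding of dimension $\tilde O(d/\varepsilon^4)$ whose expected regret against the optimal policy, for every state reward in $[0,1]$, is at most
$$(1+o(1))\,\frac{\log|\mathcal A|}{2\log(1/\varepsilon)}.$$
This needs no state coverage and no regularization. The bound does not depend on the horizon, the number of states, or $d$. Its leading constant is optimal, however large the embedding. When $\varepsilon\le d^{-4}$, a deterministic embedding with $28d$ explicit features attains the same rate.

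## 1 Introduction

Behavioral foundation models learn from reward-free data and are then asked to solve tasks they have never seen. FB representation learning [2, 3] builds such a model by factoring the successor measures of a library of policies through one shared representation. The library is itself defined by the representation.

Zheng, Jayanth and Eysenbach [1] point out two difficulties with this design. An exact factorization needs a dimension for every state-action pair, and the circular dependency defeats the usual contraction argument. They propose one-step FB, which factors only the behavioral successor measure. It performs well in their experiments but gives up the claim of optimality.

Standard theory suggests that this sacrifice is unavoidable. An optimal policy can spend its time in states that the behavioral policy visits with exponentially small probability. Changing measure to those states multiplies the training error by an exponentially large factor. This leads to our question:

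> *How well can a representation trained on a single policy optimize all rewards?*

We give an asymptotically exact answer. First, we show that the occupancy of every policy is close to a one-hidden-layer ReLU network on top of the behavioral representation. Second, we turn this into a task embedding whose dimension is nearly linear in the rank. Third, we prove a lower bound with the same leading constant. To reach regret $R$, the residual must be about $|\mathcal A|^{-1/(2R)}$, whatever the horizon.

The proof replaces the change of measure by a conservation law. By choosing actions, a policy gains at most $\log|\mathcal A|$ nats of concentration per step, relative to the data. A transition that the representation fails to describe destroys about $2\log(1/\varepsilon)$ nats. Gains and losses balance under the policy's own occupancy, so such transitions are rare for every policy.

## 2 Preliminary

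Appendix A discusses related work. Logarithms are natural, and $C$ denotes universal constants.

We consider a controlled Markov process (CMP) with a standard Borel state space $\mathcal S$, a finite action space $\mathcal A$, transitions $p$, initial distribution $p_0$, and discount $\gamma\in(0,1)$. The behavioral policy satisfies $\pi_\beta(a\mid s)\ge 1/A$ for some $A\ge2$. For the uniform policy, $A=|\mathcal A|$.

**Occupancy and regret.** A stationary policy $\pi$ has occupancy $\mu^\pi=(1-\gamma)\sum_t\gamma^t\,\mathrm{Law}(s_t,a_t)$. The data distribution is $\rho=\mu^{\pi_\beta}$. We use the same symbols for state marginals, and all function norms and inner products refer to $\rho$. For a reward $r:\mathcal S\to[0,1]$, put
$$J_r(\pi)=\mathbb E_{\mu^\pi}[r],\qquad \mathrm{Reg}_r(\pi)=\max_{\pi'}J_r(\pi')-J_r(\pi).$$
The state occupancy splits as $\mu^\pi=(1-\gamma)p_0+g^\pi\rho$, where $g^\pi\ge0$ has mass $\gamma$. Hence
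$$J_r(\pi)-J_r(\pi')=\langle g^\pi-g^{\pi'},r\rangle. \tag{1}$$

**Zero-shot RL.** An agent consists of an embedding $r\mapsto z_r$ and a policy library $z\mapsto\pi_z$. Both are fixed before the reward is revealed, and both may depend on the CMP and on a random seed. The policy learns about the reward only through $z_r$.

**One-step FB.** We use the convention of [3], in which the successor measure is the unnormalized discounted count of *next* states. Let $Pf(s,a)=\mathbb E[f(s')\mid s,a]$, and let $P_\beta$ be the behavioral transition operator on state-action functions. Square-integrable maps $F:\mathcal S\times\mathcal A\to\mathbb R^d$ and $B:\mathcal S\to\mathbb R^d$ define the operator $FB:f\mapsto F^\top\mathbb E_\rho[Bf]$. Its Bellman residual is
$$\mathcal E(F,B)=FB-P-\gamma P_\beta FB .$$
Training follows the semi-gradient of the least-squares ratio loss $\|\mathcal E\|_{\rm HS}^2$, which is at least $\|\mathcal E\|_{\rm op}^2$. Normalizing the successor measure as in [1] multiplies the residual by $1-\gamma$.

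We whiten $B$ so that $\mathbb E_\rho[BB^\top]=I_d$. Let $\Pi$ be the orthogonal projection onto the span of its coordinates. The *leverage* of a state is $b(s)=|B(s)|^2$, so $\mathbb E_\rho b=d$.

**Lemma 1.** $\min_F\|\mathcal E(F,B)\|_{\rm op}=\|P(I-\Pi)\|_{\rm op}$.

See Appendix B for the proof. We say that $B$ has *residual at most $\varepsilon$* if this quantity is at most $\varepsilon\in(0,1)$. Throughout,
$$R^\star=\frac{\log A}{2\log(1/\varepsilon)},$$
and $o(1)$ denotes a function of $\varepsilon$ alone that vanishes as $\varepsilon\to0$.

## 3 Understanding What the Behavioral Loss Certifies

Our analysis has three parts.

- §3.1 describes the occupancies of all policies in terms of $B$.
- §3.2 uses this description to embed rewards.
- §3.3 shows that the resulting regret is optimal.

### 3.1 Where Can an Arbitrary Policy Go?

When the residual is zero, every $g^\pi$ is linear in $B$ [3, 11]. This can fail badly for exponentially small residuals (§5.1). Thresholding gives a stable version.

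**Theorem 1 (Structure).** *Let $B$ have residual at most $\varepsilon$. For every policy $\pi$ there is a function*
$$\hat g^\pi(s)=\sum_j\big(\theta_j^\top B(s)-t_j\big)_+,\qquad t_j>0,\qquad \sum_j\frac{|\theta_j|^2}{t_j}\le\varepsilon^{-2},$$
*such that $\|g^\pi-\hat g^\pi\|_1\le(1+o(1))R^\star$.*

See Appendix C.2 for a non-asymptotic statement and the proof.

Since $(y-t)_+\le y^2/(4t)$, we have $\hat g^\pi\le b/(4\varepsilon^2)$. So the *leverage distribution* $\nu=b\rho/d$ covers all but about $R^\star$ of every $g^\pi\rho$, with density ratio at most $d/(4\varepsilon^2)$. This holds however poorly $\rho$ itself covers the policy.

### 3.2 How Large Must the Task Embedding Be?

During pre-training, draw landmarks $s_1,\dots,s_N$ independently from $\nu$. Embed a reward by its values at the landmarks, $z_r=(r(s_1),\dots,r(s_N))$. For $z\in[0,1]^N$, let $\pi_z$ maximize
$$\hat J_z(\pi)=\frac dN\sum_{i=1}^N\frac{\hat g^\pi(s_i)}{b(s_i)}\Big(z_i-\frac12\Big) \tag{2}$$
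to within $1/N$.

**Theorem 2 (Upper bound).** *Let $B$ have residual at most $\varepsilon$. With $N=\tilde O(d/\varepsilon^4)$ landmarks, every reward satisfies*
$$\mathbb E\,\mathrm{Reg}_r(\pi_{z_r})\le(1+o(1))\,R^\star .$$

See Appendix C.3 for the complete statement and the proof. The expectation is over the landmarks only. The reward need not be smooth or close to the span of $B$, and the residual need not shrink as $d$ grows.

### 3.3 Can Any Embedding Do Better?

The logarithmic rate is intrinsic, and so is its constant.

**Theorem 3 (Lower bound).** *Fix an integer $A\ge2$, a number $\varepsilon\in(0,1)$, and $R<R^\star/(1+R^\star)$. There is a rank $d$ such that, for every $D$, some finite CMP with $A$ actions and uniform $\pi_\beta$ has both of the following properties.*

1. *Some $B$ of rank $d$ has residual at most $\varepsilon$.*
2. *Every agent whose embedding is linear of dimension $D$, or is an arbitrary message of $D$ bits, has expected regret at least $R$ on some reward.*

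See Appendix C.4 for the proof. For fixed $A$, Theorems 2 and 3 show that the best regret guaranteed by a residual of $\varepsilon$ is asymptotic to $R^\star$.

## 4 A Non-Circular Algorithm for Unsupervised Pre-training

Landmarks give a guarantee for each reward in expectation. FB asks for more: one embedding $z_r=\mathbb E_\rho[\tilde Br]$ that works for all rewards at once. We now construct $\tilde B$ from $B$ and $\rho$ alone.

### 4.1 Gating the Backward Representation

A feature that describes a rare region may also take small values on common states. These values are negligible in $L^2$, yet they can dominate $\mathbb E_\rho[Br]$. We remove them by gating on leverage.

Let $\Gamma=\varepsilon^{-1/4}$. For each $k\in\mathbb Z$, form
$$C_k=\mathbb E_\rho\big[BB^\top\,\mathbf 1\{\Gamma^{k-8}\le b<\Gamma^{k+6}\}\big]$$
and choose an orthonormal eigenbasis. For every basis vector $\omega$ with eigenvalue at least $1/2$, include in $\tilde B$ the feature
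$$\omega^\top B(s)\,\mathbf 1\{b(s)\ge\Gamma^{k-1}\}. \tag{3}$$

**Theorem 4 (All rewards at once).** *Let $B$ have residual at most $\varepsilon\le d^{-4}$. Then $\tilde B$ has at most $28d$ coordinates. If two rewards satisfy $\mathbb E_\rho[\tilde Br]=\mathbb E_\rho[\tilde B\hat r]$, then every optimal policy $\hat\pi$ for $\hat r$ has*
$$\mathrm{Reg}_r(\hat\pi)\le(32+o(1))\,R^\star .$$

See Appendix C.5 for the proof.

### 4.2 Learning the Policy Library

**Algorithm 1: Gated one-step FB**

1. Train $B$ by one-step FB. Whiten and freeze it.
2. Compute $\tilde B$ using Eq. (3).
3. For each attainable embedding $z$, fix any reward $r_z:\mathcal S\to[0,1]$ with that embedding, and train an optimal policy $\pi_z$ for it.
4. Given a new reward $r$, return $\pi_z$ with $z=\mathbb E_\rho[\tilde Br]$.

The policies never feed back into the representation. Step 3 is ordinary RL with fixed rewards, so its Bellman operator is a $\gamma$-contraction.

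## 5 Didactic Examples

### 5.1 A Failure Mode of the Ungated Embedding

**Proposition 1.** *For every $L\ge2$ there are a two-action CMP and a representation of rank $L+2$ with loss $\|\mathcal E\|_{\rm HS}^2\le2^{1-L}$, such that every library indexed by $\mathbb E_\rho[Br]$ has regret at least $1/5$ on some reward.*

See Appendix C.6 for the proof. The CMP is a combination lock of length $L$. Theorem 4 applies for large $L$, so gating the same representation reduces the regret to $O(1/L)$.

The lock also shows why the choice of loss matters. We could attach any CMP behind it, and a model that ignored the attachment would still have average total-variation error at most $2^{-L}$ under $\rho$. Such average errors cannot certify optimality. The least-squares ratio loss can, because it controls unit-norm functions supported on rare states.

### 5.2 When Is Gating Unnecessary?

**Proposition 2.** *If $B$ has residual at most $\varepsilon$ and $b\le b_{\max}$, then every optimal policy for the projected reward $\Pi r$ has regret at most $8\varepsilon\sqrt{Ab_{\max}}$ for $r$.*

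See Appendix C.6 for the proof. The usual linear embedding therefore suffices when leverage is bounded and $\varepsilon$ is small enough. Since $b_{\max}\ge d$, this bound deteriorates with the rank, while Theorem 2 does not.

## 6 Conclusion and Limitations

An accurate low-rank model of one policy gives a representation for all policies and all state rewards. Its residual converts into regret at the rate $\log A/(2\log(1/\varepsilon))$, and the representation can be trained without any circular dependency.

**Limitations.** Our results concern the population residual. Making it small may take many samples, since rare states count. We assume an ideal policy library, as the exact FB theory does, and we do not claim that Eq. (2) can be maximized efficiently. The guarantees apply to the representation of one-step FB, not to its one-step greedy policies. Finally, a small residual requires noisy transitions, so the bounds do not cover large deterministic systems.

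## Appendix A. Related Work

**Guarantees for FB.** FB builds on the successor-measure methods of Blier et al. [4]. Touati and Ollivier [2] bound regret by the model error for the deployed policy, taken uniformly over starting points and multiplied by the horizon. Azad et al. [5] give a spectral-norm version with a factor $\sqrt{|\mathcal S||\mathcal A|}$. Dubail et al. [6] study low-rank estimation of a fixed policy's shifted successor measure. The rank bound of [1] concerns exact factorization.

**Features from a fixed policy.** The closest result is that of Touati et al. [3]: features from an *exact* low-rank factorization of $P$ give optimal policies for all rewards. Theorems 2 and 3 determine how this degrades under approximation. The same paper also evaluates features obtained by factoring the behavioral successor measure. Ollivier [7] finds optimal features under strong regularization toward the behavioral policy, and Tang et al. [8] construct spectral features for a fixed policy's advantage functions. We compare against the unregularized optimum.

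**Low-rank MDPs and coverage.** Existing analyses assume exact low rank or uniformly small misspecification [9, 10], or transfer average errors through a concentrability coefficient [13]. Ren et al. [12] use a least-squares spectral objective in this setting. Exact low rank implies linear occupancies [11] and coverability [14]. Theorem 1 gives approximate forms of both from the behavioral residual alone.

**Techniques.** The cancellation in Lemma 2 is the one behind the Donsker–Varadhan rate function [15], and its exponential moment bound is a form of the Hatano–Sasa identity [16]. The chaining in Lemma 5 follows Rudelson and Vershynin [17]. Gajjar et al. [18] use related leverage-score arguments for single-index models.

## Appendix B. Preliminary

The flow equation for $\rho$ gives $\gamma\int p(\cdot\mid x)\,\rho(dx)\le\rho$, where $x=(s,a)$. By Jensen's inequality, $P$ and $P_\beta$ have norm at most $\gamma^{-1/2}$.

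*Proof of Lemma 1.* Since $FB(I-\Pi)=0$, we have $\mathcal E(I-\Pi)=-P(I-\Pi)$. This proves "$\ge$". For $F=\sum_t(\gamma P_\beta)^tPB$, applied to each coordinate of $B$, we get $\mathcal E=P\Pi-P$, which gives equality. ∎

For $h\ge0$, let $Kh$ be the density of $\gamma\int h(x)\,p(\cdot\mid x)\,\rho(dx)$ with respect to $\rho$. On $L^2$ we have $K=\gamma P^*$. Consequently $K$ preserves positivity, and
$$K1\le1,\qquad\|Kh\|_1=\gamma\|h\|_1,\qquad\|(I-\Pi)Kh\|_2\le\varepsilon\|h\|_2. \tag{4}$$

Fix a policy $\pi$. The law of $s_t$ under $\pi$ has density at most $A^t$ with respect to its law under $\pi_\beta$. Thus the state density $u=d\mu^\pi/d\rho$ exists. Joint convexity of the KL divergence gives
$$\mathbb E_{\mu^\pi}\log u\le(1-\gamma)\sum_t\gamma^t\,t\log A<\infty .$$
Since $u\log u$ is bounded below, $\log u$ is $\mu^\pi$-integrable. The state-action density is $w(s,a)=u(s)\pi(a\mid s)/\pi_\beta(a\mid s)$, and the flow equation reads $g^\pi=Kw$.

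## Appendix C. Theoretical Analysis

### C.1 Concentration Gained Equals Concentration Lost

Draw $x=(s,a)\sim\mu^\pi$. With probability $\gamma$ draw $s'\sim p(\cdot\mid x)$, and otherwise *reset* by drawing $s'\sim p_0$. Define
$$\Delta=\log w(x)-\log u(s').$$

**Lemma 2.** *For every $\ell>1$, $\ \Pr(\Delta>\ell)\le\log A/(\ell-1)$.*

*Proof.* By the flow equation, $s$ and $s'$ have the same law. The two $\log u$ terms therefore cancel in expectation:
$$\mathbb E\Delta=\mathbb E\log\frac{\pi(a\mid s)}{\pi_\beta(a\mid s)}\le\log A .$$
Weighting by $1/w(x)$ turns the law of $x$ into $\rho$ restricted to $\{w>0\}$. If $x\sim\rho$, the same procedure gives $s'\sim\rho$. Hence $\mathbb E\exp(-\Delta)\le\mathbb E_\rho u=1$.

The variable $\Delta-1+\exp(-\Delta)$ is nonnegative and has mean at most $\log A$. It exceeds $\ell-1$ whenever $\Delta>\ell$. Apply Markov's inequality. ∎

We now slice the occupancy by density. For $j\in\mathbb Z$ and a parameter $\Lambda>0$, put
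$$h_j=w\,\mathbf 1\{2^{j-1}<w\le2^j\},\qquad m_j=\|h_j\|_1,\qquad g_j=Kh_j,\qquad t_j=2^j/\Lambda .$$
Then $\sum_jm_j=1$ and $\sum_jg_j=g^\pi$. We omit slices with $m_j=0$. The next lemma says that little mass is diluted by more than a factor $\Lambda$ in one step.

**Lemma 3.** *If $\delta>0$ and $\log(\delta\Lambda)>2$, then*
$$\sum_j\|\min(g_j,t_j)\|_1\le\frac{\log A}{\log(\delta\Lambda)-2}+2\delta .$$

*Proof.* Split the pairs $(j,s')$ into two classes.

If $t_j\le\delta u(s')$, bound the minimum by $t_j$. For each $s'$, these terms form a geometric series with sum at most $2\delta u(s')$. This integrates to $2\delta$.

If $t_j>\delta u(s')$, bound the minimum by $g_j$. The measure $g_j\rho$ is the law of $s'$ restricted to the event that there is no reset and $x$ lies in slice $j$. On that event, $t_j>\delta u(s')$ implies $\Delta>\log(\delta\Lambda/2)$. The events are disjoint for different $j$, so Lemma 2 bounds the total by $\log A/(\log(\delta\Lambda)-\log2-1)$. ∎

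### C.2 Occupancies Are Thresholded Linear Functions

Write $v_j=\Pi g_j=\theta_j^\top B$ and $e_j=g_j-v_j$. Both $h_j$ and $g_j$ take values in $[0,2^j]$ and have mass at most $m_j$. By Eq. (4),
$$|\theta_j|^2=\|v_j\|_2^2\le2^jm_j,\qquad\|e_j\|_2^2\le\varepsilon^22^jm_j. \tag{5}$$

**Lemma 4.** $\ \|(g_j-t_j)_+-(v_j-t_j)_+\|_1\le\big(\varepsilon\sqrt{2\Lambda}+\varepsilon^2\Lambda/2\big)\,m_j$.

*Proof.* The set $\{g_j>t_j/2\}$ has measure at most $2m_j/t_j$. On it the integrand is at most $|e_j|$. By Cauchy–Schwarz and Eq. (5), it contributes at most $\varepsilon\sqrt{2\Lambda}\,m_j$.

Off this set the integrand equals $(v_j-t_j)_+\le(|e_j|-t_j/2)_+\le e_j^2/(2t_j)$. This contributes at most $\varepsilon^2\Lambda m_j/2$. ∎

**Theorem 1 (complete statement).** *If $\delta\in(0,1)$ and $\log(\delta^3/\varepsilon^2)>2$, then $\hat g^\pi$ can be chosen with*
$$\|g^\pi-\hat g^\pi\|_1\le R_\delta:=\frac{\log A}{\log(\delta^3/\varepsilon^2)-2}+4\delta .$$

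*Proof.* Take $\Lambda=\delta^2/\varepsilon^2$ and $\hat g^\pi=\sum_j(v_j-t_j)_+$. Eq. (5) gives $\sum_j|\theta_j|^2/t_j\le\Lambda\le\varepsilon^{-2}$.

Write $g_j=\min(g_j,t_j)+(g_j-t_j)_+$. Lemma 3 bounds the total mass of the first terms. By Lemma 4, replacing the second terms by $(v_j-t_j)_+$ costs at most $\sqrt2\,\delta+\delta^2/2\le2\delta$. ∎

For $\delta=\log^{-2}(1/\varepsilon)$ we get $R_\delta\le(1+o(1))R^\star$, uniformly in $A\ge2$.

### C.3 Nearly Linearly Many Landmarks Suffice

Let $\mathcal U=\{(\theta^\top B-t)_+:t>0,\ |\theta|^2\le t\}$ and $\bar r=r-\frac12$.

**Lemma 5.** *For $N\ge\max(2,d\log d)$ and every reward $r$,*
$$\mathbb E\sup_{f\in\mathcal U}\Big|\frac dN\sum_{i}\frac{f(s_i)\bar r(s_i)}{b(s_i)}-\langle f,\bar r\rangle\Big|\le C\sqrt{\frac{d\log^3N}{N}} .$$

*Proof.* We use three standard facts.

- **Dual Sudakov inequality** [19]. For unit vectors $y_1,\dots,y_N$, the set $\{(\omega^\top y_i)_i:|\omega|\le1\}$ contains an $\ell_\infty$ $\eta$-net of log-size at most $C\eta^{-2}\log N$.
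- **Dudley's bound** [19]. Suppose $V\subset\mathbb R^N$ lies in the centered Euclidean ball of radius $a_1$ and has covering numbers $\mathcal N(a)$. For independent random signs $\sigma_i$ and $0<a_0<a_1$,
$$\mathbb E\sup_{v\in V}|\sigma^\top v|\le C\Big(a_0\sqrt N+\int_{a_0}^{a_1}\sqrt{\log2\mathcal N(a)}\,da\Big).$$
- **Matrix Chernoff** [20]. For independent unit vectors with $\mathbb E\,y_iy_i^\top=I_d/d$, the norm $Y=\|\sum_iy_iy_i^\top\|_{\rm op}$ has mean at most $2N/d+\log d$.

Put $y_i=B(s_i)/\sqrt{b(s_i)}$. These vectors satisfy the hypothesis of the third fact, so $\mathbb EY\le3N/d$. Condition on the landmarks. For $f\in\mathcal U$,
$$\frac{f(s_i)}{b(s_i)}=\phi(\omega^\top y_i,\alpha_i),\qquad\phi(a,\alpha)=\alpha(a-\alpha)_+,$$
where $\omega=\theta/\sqrt t$ lies in the unit ball and $\alpha_i=\min\{1,\sqrt{t/b(s_i)}\}$. Let $V\subset\mathbb R^N$ be the set of these vectors. Since $\sum_i(\omega^\top y_i)^2\le Y$, the set $V$ lies in the ball of radius $\sqrt Y$.

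For $\alpha\ge0$, both partial derivatives of $\phi$ are bounded by $|a|$ in absolute value. So if two choices of $(\omega^\top y_i)_i$ and of $(\alpha_i)_i$ each differ by at most $\eta$ in $\ell_\infty$, the corresponding points of $V$ are within Euclidean distance $2\eta\sqrt{2Y}\le3\eta\sqrt Y$.

Every $\alpha_i$ is nondecreasing in $t$. The vector $(\lfloor\alpha_i/\eta\rfloor)_i$ therefore takes at most $1+N/\eta$ values. Together with the first fact, this gives
$$\log\mathcal N(3\eta\sqrt Y)\le C\eta^{-2}\log N\qquad(0<\eta\le1).$$

Multiplying coordinates by $\bar r(s_i)$ only shrinks distances. Dudley's bound with $a_0=\sqrt{Y/N}$ now gives
$$\mathbb E_\sigma\sup_{f\in\mathcal U}\Big|\sum_i\sigma_i\frac{f(s_i)\bar r(s_i)}{b(s_i)}\Big|\le C\sqrt Y\log^{3/2}N .$$
The estimator in the lemma is unbiased, because $f=0$ wherever $b=0$. By symmetrization, its expected deviation is at most $2d/N$ times the mean of the last display. Finally, $\mathbb E\sqrt Y\le\sqrt{3N/d}$. ∎

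**Theorem 2 (complete statement).** *For $\delta$ as in Theorem 1 and $N\ge\max(2,d\log d)$,*
$$\mathbb E\,\mathrm{Reg}_r(\pi_{z_r})\le R_\delta+C\varepsilon^{-2}\sqrt{d\log^3N/N}.$$

*Proof.* Each nonzero summand of $\hat g^\pi$ is $|\theta_j|^2/t_j$ times an element of $\mathcal U$, and these weights sum to at most $\varepsilon^{-2}$. Let $Z$ be the supremum in Lemma 5. Since $|\bar r|\le\frac12$, every policy satisfies
$$|\hat J_{z_r}(\pi)-\langle g^\pi,\bar r\rangle|\le R_\delta/2+\varepsilon^{-2}Z .$$
All the functions $g^\pi$ have equal mass, so Eq. (1) also holds with $\bar r$ on the right. The regret is therefore at most $R_\delta+2\varepsilon^{-2}Z+1/N$. Take expectations. ∎

The library can be chosen measurably. Each $\hat g^\pi$ is a continuous function of $B(s)\in\mathbb R^d$, so it suffices to maximize over a countable subfamily that is dense for locally uniform convergence.

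### C.4 The Matching Lower Bound

*Proof of Theorem 3.* The agent first gains concentration in a combination lock. It then spends that concentration on $m$ decisions that the representation does not describe.

**The CMP.** For an integer $m\ge3$, set
$$L=\lceil m/R^\star\rceil+1,\qquad T=L+m+1,\qquad\gamma^T=1-1/m .$$
As $m\to\infty$, $(m-2)/T\to R^\star/(1+R^\star)$. Fix $m$ with $(m-2)/T>R$. Let $n$ be a large integer.

The process cycles through layers $0,\dots,T-1$. It has lock states $c_0,\dots,c_{L-1}$ and waiting states $o_1,\dots,o_{T-1}$, indexed by layer. For $0\le k\le m$, layer $L+k$ also contains the *nodes of depth $k$*, which are the pairs $(i,y)\in[n]\times\mathcal A^k$. The process starts at $c_0$ and moves as follows.

- At $c_t$, action 1 leads to $c_{t+1}$, or to a uniform node of depth 0 if $t=L-1$. Other actions lead to $o_{t+1}$.
- At a node $(i,y)$ of depth less than $m$, action $a$ leads to $(i,ya)$.
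- At $o_t$ with $t<L$, the next state is $o_{t+1}$.
- At $o_{L+k}$ with $k<m$, the next state is a uniform node of depth $k+1$ with probability $q_k$, and $o_{L+k+1}$ otherwise.
- Every state in the last layer leads to $c_0$.

Under the uniform policy, nodes of equal depth are equally likely. Let $M_k$ be the probability of visiting depth $k$ in a given cycle. Then $M_0=A^{-L}$ and $M_{k+1}=M_k+q_k(1-M_k)$. Choose $q_k$ so that
$$M_{k+1}=M_k/(\gamma\varepsilon^2).$$
This is possible because it gives $M_m\le\gamma^{-m}/A<1$.

**The residual.** Let $B$ span the indicators of each lock state, each waiting state, and each depth. Its rank is $d=2T-1$, independently of $n$. Every occupancy gives layer $t$ the weight $\lambda\gamma^t$, where $\lambda=(1-\gamma)/(1-\gamma^T)\ge1/T$.

A function $f\perp B$ vanishes on lock and waiting states, and has average zero at each depth. Hence $Pf$ vanishes except at nodes of depth less than $m$, where $Pf((i,y),a)=f(i,ya)$. Writing $\mathrm{avg}_k$ for the average over depth $k$,
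$$\|Pf\|_2^2=\sum_{k<m}\lambda\gamma^{L+k}M_k\,\mathrm{avg}_{k+1}f^2=\varepsilon^2\sum_{k<m}\lambda\gamma^{L+k+1}M_{k+1}\,\mathrm{avg}_{k+1}f^2\le\varepsilon^2\|f\|_2^2 .$$

**The rewards.** Draw independent uniform passwords $X_1,\dots,X_n\in\mathcal A^m$. Let $r_X(i,y)=1$ if $y$ is a nonempty prefix of $X_i$, and let $r_X=0$ elsewhere. Present the agent with
$$r=(1-1/n)\,r_X+\xi/n,$$
where $\xi$ is independent and uniform on $[0,1]^{\mathcal S}$. Regrets for $r$ and $r_X$ differ by at most $2/n$.

**The information in the embedding.** Fix the agent's seed and let $I=I(X;z_r)$ be the mutual information. For a $D$-bit message, $I\le D$.

For a linear embedding $z_r=Wr$, discard dependent rows and select a nonsingular maximal square submatrix with the largest absolute determinant. Multiply by its inverse. By Cramer's rule, $W$ now contains an identity block and has all entries in $[-1,1]$. Thus $z_r$ lies in a cube of side $2|\mathcal S|$. Given $X$ and the coordinates of $\xi$ outside the identity block, it is uniform on a cube of side $1/n$. Comparing differential entropies gives $I\le D\log(2n|\mathcal S|)$.

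Since $|\mathcal S|=O(n)$, in both cases $I/n\to0$ as $n\to\infty$.

**The regret.** The policy that opens the lock and enters the password earns at least $\lambda m\gamma^T=\lambda(m-1)$ under $r_X$.

Now consider the agent in any one cycle. At most one index $i$ is visited, and we may draw it uniformly in advance. Independence of the passwords gives $\frac1n\sum_iI(X_i;z_r)\le I/n$. By Pinsker's inequality, replacing $X_i$ by an independent copy changes the law of $(i,z_r,X_i)$ by at most $\sqrt{I/(2n)}$ in total variation.

The trajectory depends on $X$ only through $z_r$. The agent is therefore at a rewarded node of depth $k$ with probability at most $A^{-k}+\sqrt{I/(2n)}$. Summing over $1\le k\le m$, its expected return under $r_X$ is at most $\lambda(1+m\sqrt{I/(2n)})$. For large $n$, its expected regret under $r$ is at least
$$\frac{m-2-m\sqrt{I/(2n)}}{T}-\frac2n>R .$$
This holds for every seed. Averaging over seeds, some fixed reward has expected regret at least $R$. ∎

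**Remark.** The sharp constant refers to the operator norm, but the logarithmic rate is also necessary for the Hilbert–Schmidt loss. Fix $A$, and take $m=3$ and $n=\lceil1/\varepsilon\rceil$. The residual has rank $O(n)$, so the loss is $O(\varepsilon)$, while $d=O(\log(1/\varepsilon))$. The last display gives regret $\Omega(1/\log(1/\varepsilon))$ for all $D\le\varepsilon^{-1/2}$.

### C.5 The Gated Features Span All Occupancies

*Proof of Theorem 4.* Each state with $b>0$ lies in 14 of the windows defining the matrices $C_k$. Hence $\sum_k\operatorname{tr}C_k=14d$, and at most $28d$ eigenvalues are at least $1/2$. Let $V$ be the span of $\tilde B$.

Use the slices of Appendix C.1 with $\Lambda=\Gamma^{1/2}$. Recall that $\varepsilon=\Gamma^{-4}$ and $d\le\Gamma$. Fix $j$, and let $g,v,e,\theta,t$ denote $g_j,v_j,e_j,\theta_j,t_j$ divided by $m_j$. With $\tau=2^j/m_j$, Eqs. (4) and (5) give
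$$0\le g\le\tau,\qquad\|g\|_1\le1,\qquad\|v\|_2^2\le\tau,\qquad\|e\|_2^2\le\varepsilon^2\tau,\qquad|v|\le\sqrt{b\tau},$$
and $t=\tau\Gamma^{-1/2}$. Choose $k$ with $\Gamma^k\le\tau<\Gamma^{k+1}$.

**The projection lies in one window.** On $\{b<\Gamma^{k-8}\}$ we have $|v|\le\tau\Gamma^{-4}$. Since $v^2=vg-ve$, the integral of $v^2$ over this set is at most $\tau\Gamma^{-4}+\varepsilon\tau=2\tau\Gamma^{-4}$.

By Markov's inequality, $\{b\ge\Gamma^{k+6}\}$ has measure at most $d\,\Gamma^{-k-6}\le\Gamma^{-4}/\tau$. Since $v^2\le2g^2+2e^2$, the integral over this set is at most $4\tau\Gamma^{-4}$.

Therefore $\theta^\top(I-C_k)\theta\le6\tau\Gamma^{-4}$. Let $\theta'$ be the projection of $\theta$ onto the retained eigenvectors of $C_k$, and put $v'=\theta'^\top B$. The matrix $I-C_k$ is positive semidefinite and exceeds $1/2$ on the discarded eigenvectors. Thus $|\theta-\theta'|^2\le12\tau\Gamma^{-4}$, and
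$$\|g-v'\|_2\le5\,\Gamma^{-2}\sqrt\tau .$$

**Inside the gate.** The set $U=\{b\ge\Gamma^{k-1}\}$ has measure at most $d\,\Gamma^{1-k}\le\Gamma^3/\tau$. By Cauchy–Schwarz, $\|(g-v')\mathbf 1_U\|_1\le5\Gamma^{-1/2}$. By construction, $v'\mathbf 1_U\in V$.

**Outside the gate.** Off $U$ we have $|v|\le t$, so $(v-t)_+=0$. Lemma 4 then gives
$$\|g\mathbf 1_{U^c}\|_1\le\|\min(g,t)\|_1+2\Gamma^{-1/2}.$$

**Summing the slices.** The $L^1$ distance to $V$ is a continuous seminorm. Multiply the last two bounds by $m_j$, sum over $j$, and apply Lemma 3:
$$\operatorname{dist}_{L^1}(g^\pi,V)\le\frac{\log A}{\log(\delta\Gamma^{1/2})-2}+2\delta+7\Gamma^{-1/2}.$$
For $\delta=\log^{-2}(1/\varepsilon)$, this is at most $(16+o(1))R^\star$.

The function $r-\hat r$ is orthogonal to $V$ and bounded by 1 in absolute value. So $|\langle g^\pi,r-\hat r\rangle|\le(16+o(1))R^\star$ for every policy. Apply this to $\hat\pi$ and to an optimal policy for $r$, and use Eq. (1). ∎

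### C.6 Proofs for the Didactic Examples

*Proof of Proposition 1.* Take states $0,\dots,L,+,-$, start at $0$, and let $\pi_\beta$ be uniform. In a state $t<L$, action 1 leads to $t+1$ and action 2 leads to a uniform state in $\{+,-\}$. State $L$ is absorbing. From $+$ or $-$, the next state is uniform in $\{+,-\}$. Choose $\gamma^L=4/5$.

Let $f=\mathbf 1_L+\mathbf 1_+-\mathbf 1_-$, and let $B$ span $f^\perp$. Since $Pf=P\mathbf 1_L$,
$$\|Pf\|_2^2\le\rho(L)/\gamma=2^{-L}\gamma^{L-1},\qquad\|f\|_2^2\ge\gamma/2 .$$
With $F$ as in Lemma 1, the loss is $\|Pf\|_2^2/\|f\|_2^2\le2^{1-L}$.

The rewards $(1\pm f)/2$ have the same embedding, so they receive the same policy $\pi$. With $q=\mu^\pi(L)$, their regrets are $(\gamma^L-q)/2$ and $q/2$. These sum to $2/5$. ∎

*Proof of Proposition 2.* We may assume $\varepsilon\sqrt A\le1/2$, since otherwise the bound exceeds 1. Let $u_t$ be the density of $(1-\gamma)\gamma^t\,\mathrm{Law}(s_t)$ under $\pi$. Then $u_0\le1$ and $u_{t+1}=K(u_t\pi/\pi_\beta)$. Moreover, $\|u_t\pi/\pi_\beta\|_2\le\sqrt A\,\|u_t\|_2$. Hence
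$$\|(I-\Pi)u_{t+1}\|_2\le\varepsilon\sqrt A\,\|u_t\|_2,\qquad\|\Pi u_{t+1}\|_2\le\sqrt{b_{\max}}\,\|u_{t+1}\|_1 .$$
Adding these inequalities and summing over $t$ gives $\sum_t\|u_t\|_2\le2(1+\sqrt{b_{\max}})\le4\sqrt{b_{\max}}$. Since $g^\pi=\sum_{t\ge1}u_t$, every policy satisfies $\|(I-\Pi)g^\pi\|_2\le4\varepsilon\sqrt{Ab_{\max}}$.

If $\hat\pi$ is optimal for $\Pi r$, Eq. (1) gives
$$J_r(\pi)-J_r(\hat\pi)\le\langle g^\pi-g^{\hat\pi},(I-\Pi)r\rangle\le8\varepsilon\sqrt{Ab_{\max}}.\qquad∎$$
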